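\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\def\RR{\mathbb{R}}
\def\WW{\mathcal{W}}
\def\XX{\mathcal{X}}
\def\UU{\mathcal{U}}
\def\SSS{\mathcal{S}}
\def\FF{\mathcal{F}}
\def\TT{\mathcal{T}}
\def\NN{\mathcal{N}}
\def\DD{\mathcal{D}}
\def\Ric{\mathcal{R}}
\def\eps{\varepsilon}

\newtheorem{assum}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}

\title{Minimax Terminal Accuracy of Variable-Horizon Control\\ for Isotropic Linear Systems with Enough Axes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how closely a disturbed linear system can be guaranteed to intercept a known trajectory of its nominal model when the final time is chosen online. The system consists of $d$ identical controllable axes, each with $n$ states, $m$ inputs and controllability index $\nu$. The disturbance obeys $q$ rotation-invariant quadratic bounds at every step, and maneuvers last at least $\nu$ steps. If $d\ge n-m+q$, the unconstrained minimax problem over all causal controllers is solved exactly by a Riccati recursion. This threshold is sharp for every $n$ when $m=q=1$. Under the same condition, a deadline of $N$ steps increases the optimal distance by at most the factor $\sqrt{N/(N-\nu+1)}$, which is also sharp. If, in addition, the output has uniform relative degree and the disturbance lies in a ball, the optimum is the spectral norm of a finite Toeplitz matrix. A variable-horizon scheme attains the optimum within a factor $1+\eps$ under state and input constraints, provided that the initial tube problem is feasible and the reference has a constraint margin proportional to the disturbance size.
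\end{abstract}

\section{Introduction}
In rendezvous, landing and capture maneuvers, the state has to meet the target only once, at an instant that need not be decided beforehand. Variable-Horizon Model Predictive Control (VH-MPC) exploits this freedom by optimizing the maneuver length online. Persistent disturbances generally rule out exact interception. It is then natural to ask what is the smallest final distance that any controller can guarantee, and how long it takes to achieve it.

\emph{Robust minimum-time control} deals with a given terminal set through backward reachability \cite{bertsekas,blanchini,mayne}. If that set is convex and robustly control invariant, the resulting sets are convex. Accurate interception calls for smaller terminal sets, which are not invariant. Reaching such a set \emph{by} time $N$ is different from reaching it \emph{at} time $N$, and the problem is no longer convex.

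\emph{Tube-based VH-MPC} was introduced in \cite{richards}, where a prescribed set is reached in finite time. The starting point of the present work is the paper by Quartullo, Bianchini, Garulli and Giannitrapani \cite{quartullo}. By adapting the terminal constraint online, they confine the final error to a finite section of the disturbance tube. Which section is obtained is known only at the end of the maneuver. More recent contributions include shrinking-horizon landing within a guaranteed time window \cite{schitz} and horizon-dependent tightening for orbital rendezvous \cite{iskender}. These guarantees are upper bounds for particular schemes, and they leave open what the best scheme can achieve.

A third line of research is \emph{minimax linear-quadratic control}, where Lagrange multipliers on the disturbance bounds lead to Riccati recursions \cite{basar,mannini}. The final time is not a decision variable there. Nevertheless, an $H_\infty$ bound limits the average squared error, and hence forces the error to be small at \emph{some} instant, much as in the limit property of \cite{sontag}. One of the findings below is that, for a natural class of systems, this elementary argument gives exactly the best possible guarantee.

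In this paper, the free-time problem is solved for \emph{isotropic} systems, made of $d$ identical axes with rotation-invariant disturbance bounds, under the condition $d\ge n-m+q$. The condition covers second-order axes in the plane and third-order axes in space under one disturbance bound. It also covers the spatial double integrator with separate bounds on position and velocity disturbances. For maneuvers of at least $\nu$ steps, the following results are obtained.
\begin{itemize}
\item Without constraints, the minimax distance is given exactly by a Riccati recursion acting on convex combinations of quadratic functions (Theorem~\ref{thm:exact}).
\item A deadline $N$ costs at most a factor $\sqrt{N/(N-\nu+1)}$. In particular, a free final time gains at most $\sqrt{\nu}$ over a fixed one. Both bounds are attained (Theorem~\ref{thm:time}).
\item With constraints, an $O(\nu/\eps)$-step terminal phase appended to the scheme of \cite{quartullo} comes within $1+\eps$ of the best guarantee. This requires initial feasibility and a constraint margin around the reference (Theorem~\ref{thm:mpc}).
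\item For outputs of uniform relative degree, the optimum is the value of a small semidefinite program. For a disturbance in a ball, it is an optimal $H_\infty$ norm (Theorem~\ref{thm:toeplitz}).
\item The condition on $d$ is sharp for $m=q=1$ and every $n$ (Theorem~\ref{thm:sharp}).
\end{itemize}

Some of the tools have well-known precedents. Minima of quadratic functions and their convex combinations are used for switched systems in \cite{geromel,lincoln}. Lemma~\ref{lem:rank} is a rank-reduction argument in the spirit of \cite{pataki} and of quadratic matrix programming \cite{beck}. Its particular feature is that it preserves a whole Gram matrix of order $n-m$ at the price of only $n-m$ axes. The superposition of shifted disturbances recalls the proof of the lossless S-procedure in \cite{megretski}, although the bounds here are pointwise in time and the controller is nonlinear.

Section~\ref{sec:PF} states the problem. Section~\ref{sec:main} contains its solution and the control scheme. Two case studies are solved analytically in Section~\ref{sec:cases}, and Section~\ref{sec:concl} concludes.

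\subsection*{Notation}
For matrices, $\langle X,Y\rangle=\mathrm{tr}(X^TY)$, $\|X\|$ is the Frobenius norm, $\|X\|_2$ the spectral norm and $X^\dagger$ the pseudoinverse. Set addition and erosion are written $\oplus$ and $\ominus$, and $\otimes$ is the Kronecker product. For $\beta\in\RR^q$ with nonnegative entries, $|\beta|=\sum_i\beta_i$. The pointwise infimum of a family $\FF$ of functions is $\inf\FF$. The minimax theorem \cite{sion} is used in this form: $\max$ and $\inf$ commute for a separately continuous and affine function on a product of convex sets, if the maximization set is compact.

\section{Problem Formulation}\label{sec:PF}
Let the system be
\begin{equation}\label{eq:sys}
x(k+1)=Ax(k)+Bu(k)+Ew(k),
\end{equation}
where $x(k)\in\RR^{n\times d}$, $u(k)\in\RR^{m\times d}$ and $w(k)\in\RR^{p\times d}$ have one column per axis. The pair $(A,B)$ is controllable with controllability index $\nu$, and $\mathrm{rank}\,B=m$. The disturbance takes values in
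\begin{equation}\label{eq:W}
\WW=\{w:\ \langle M_i,ww^T\rangle\le1,\ i=1,\dots,q\},
\end{equation}
with $M_i\succeq0$ and $\sum_iM_i\succ0$. This set is compact and couples the axes. For $d=1$, the model describes any controllable system with a centered ellipsoidal or symmetric polytopic disturbance set. The constraints
\begin{equation}\label{eq:con}
x(k)\in\XX(k),\qquad u(k)\in\UU(k)
\end{equation}
are convex and need not have any symmetry.

The target follows a known nominal trajectory $r(k+1)=Ar(k)+Bu_r(k)$, and the distance to it is $\|C(x(k)-r(k))\|$, with $C\neq0$. A matrix $C$ of full column rank describes a rendezvous, while a position output describes a pure interception. With $e=x-r$ and $v=u-u_r$,
\begin{equation}\label{eq:err}
e(k+1)=Ae(k)+Bv(k)+Ew(k).
\end{equation}
A \emph{causal controller} $\pi$ selects $v(k)$ as an arbitrary function of $k$, $e(0)$ and $w(0),\dots,w(k-1)$. Leaving \eqref{eq:con} aside until Section~\ref{sec:mpc}, define
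\begin{equation}\label{eq:rho}
\rho_N=\inf_\pi\ \sup_{w(\cdot)\in\WW}\ \inf_{\nu\le k\le N}\|Ce(k)\|,\qquad \nu\le N\le\infty .
\end{equation}
The maneuver can be ended as soon as the measured distance falls below a threshold. Hence, $\rho_N$ is the best final distance that can be guaranteed with deadline $N$. Excluding $k<\nu$ removes the advantage of starting on the target. It is immaterial when the target is out of reach during the first $\nu-1$ steps.

Let $K_0$ be such that $A_0=A+BK_0$ satisfies $A_0^\nu=0$. A change $\delta$ of the initial error is cancelled from time $\nu$ on by adding $K_0A_0^k\delta$ to the input. Therefore, $\rho_N$ does not depend on $e(0)$, and it is unchanged if the window $[\nu,N]$ is shifted forward in time. In particular, $\rho_\nu$ is the best guarantee for any final time $k\ge\nu$ fixed in advance.

The dynamic programming recursion for \eqref{eq:rho} is
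\begin{equation}\label{eq:DP}
\begin{gathered}
V_0(e)=\|Ce\|^2,\qquad V_{j+1}=\min\{V_0,\TT V_j\},\\
(\TT V)(e)=\inf_v\max_{w\in\WW}V(Ae+Bv+Ew).
\end{gathered}
\end{equation}
The sequence $V_j$ is nonincreasing, and its limit is denoted by $V_\infty$.

\begin{lem}\label{lem:DP}
One has $V_\infty=\min\{V_0,\TT V_\infty\}$ and $\rho_N\to\rho_\infty$. For $\nu\le N\le\infty$, the function $\TT^\nu V_{N-\nu}$ is constant and equal to $\rho_N^2$. Moreover, there is a rule choosing $w(k)\in\WW$ from $(k,e(k),v(k))$ that ensures $\|Ce(k)\|\ge\rho_N$ for $\nu\le k\le N$, whatever the initial error and the inputs.
\end{lem}
\begin{proof}
For finite $N$, the identity $\rho_N^2=\TT^\nu V_{N-\nu}$ is standard dynamic programming. Since $\WW$ is compact, $\TT$ preserves upper semicontinuity and the maxima are attained. The limit of a nonincreasing sequence of upper semicontinuous functions commutes with maximization over a compact set, and hence with $\TT$. This gives the equation for $V_\infty$ and $\TT^\nu V_\infty=\lim_N\rho_N^2$.

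Set $J_k=\TT^{\nu-k}V_{N-\nu}$ for $k<\nu$ and $J_k=V_{N-k}$ for $\nu\le k\le N$, so that $J_k\le\TT J_{k+1}$. If $w(k)$ maximizes $J_{k+1}(e(k+1))$, then $J_k(e(k))$ is nondecreasing. Thus $\|Ce(k)\|^2\ge J_k(e(k))\ge J_0(e(0))$ for $\nu\le k\le N$. For $N=\infty$, this also shows that $\rho_\infty\ge\lim_N\rho_N$. The reverse inequality is obvious.
\end{proof}

\section{Variable-Horizon Control with Optimal Accuracy}\label{sec:main}
The idea is to replace \eqref{eq:DP} by a recursion on matrices whose size is that of a single axis. Identify a pair $f=(P,c)$, with $P\succeq0$ and $c\ge0$, with the function $f(e)=\langle P,ee^T\rangle+c$. Given a family $\FF$ of such pairs, take any $(P,c)$ in its convex hull and any $\beta\ge0$ such that $M_\beta=\sum_i\beta_iM_i\succ E^TPE$. Set
\begin{equation}\label{eq:ric}
\begin{aligned}
\tilde P&=P+PE(M_\beta-E^TPE)^{-1}E^TP,& F&=-(B^T\tilde PB)^\dagger B^T\tilde PA,\\
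P'&=(A+BF)^T\tilde P(A+BF),& c'&=c+|\beta| .
\end{aligned}
\end{equation}
Let $\Ric(\FF)$ be the family of all pairs $f'=(P',c')$ obtained in this way. Completing squares gives
\begin{align}
\max_{w\in\RR^{p\times d}}\big\{\langle P,(z+Ew)(z+Ew)^T\rangle-\langle M_\beta,ww^T\rangle\big\}&=\langle\tilde P,zz^T\rangle,\label{eq:sq1}\\
\min_v\,\langle\tilde P,(Ae+Bv)(Ae+Bv)^T\rangle&=\langle P',ee^T\rangle,\label{eq:sq2}
\end{align}
with minimizer $v=Fe$. Hence, if $(P,c)$ is a convex combination of $f_1,\dots,f_l\in\FF$,
\begin{equation}\label{eq:descent}
\min_{1\le i\le l}f_i\big((A+BF)e+Ew\big)\le f'(e)\qquad\text{for all }e\text{ and all }w\in\WW .
\end{equation}
Starting from $f_0=(C^TC,0)$, define
\begin{equation}\label{eq:gamma}
\begin{gathered}
\FF_0=\{f_0\},\qquad\FF_{j+1}=\{f_0\}\cup\Ric(\FF_j),\\
\gamma_N^2=\inf\{c:(P,c)\in\Ric^\nu(\FF_{N-\nu})\},\qquad\gamma_\infty=\inf_N\gamma_N .
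\end{gathered}
\end{equation}
None of these objects depends on $d$. The convex combinations mix plans that stop at different times, and \eqref{eq:descent} lets the controller choose among them after the disturbance has acted. The recursion is exact under the following condition.

\begin{assum}\label{as:d}
The number of axes satisfies $d\ge n-m+q$.
\end{assum}

The subspace $\NN=\{h\in\RR^n:Ah\in\mathrm{Im}\,B\}$ has codimension $n-m$, because $[A\ \ B]$ has full row rank. By \eqref{eq:sq2}, every matrix $P'$ in \eqref{eq:ric} vanishes on $\NN$. For a fixed $z\in\RR^{n\times d}$, introduce
\begin{align*}
\DD&=\{(w,\Sigma):\ \Sigma\succeq ww^T,\ \langle M_i,\Sigma\rangle\le1,\ i=1,\dots,q\},\\
\Gamma(w,\Sigma)&=(z+Ew)(z+Ew)^T+E(\Sigma-ww^T)E^T .
\end{align*}
The set $\DD$ is convex and compact, and $\Gamma$ is affine. True disturbances correspond to $\Sigma=ww^T$. The next lemma shows that the other points of $\DD$ are no more harmful.

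\begin{lem}\label{lem:rank}
Let Assumption~\ref{as:d} hold. For every $(w,\Sigma)\in\DD$, there is $w^*\in\WW$ such that
\[
\langle P,(z+Ew^*)(z+Ew^*)^T\rangle\ge\langle P,\Gamma(w,\Sigma)\rangle
\]
holds simultaneously for $P=C^TC$ and for all symmetric $P$ vanishing on $\NN$.
\end{lem}
\begin{proof}
Use induction on the rank of $\Delta=\Sigma-ww^T$. If $\Delta=0$, take $w^*=w$. Otherwise, write $\Delta=aa^T+\Delta'$, with $a\ne0$ and $\Delta'\succeq0$ of smaller rank. For $(\xi,\tau)\in\RR^d\times\RR$, put
\[
g=w\xi+\tau a,\qquad h=(z+Ew)\xi+\tau Ea .
\]
The conditions
\begin{equation}\label{eq:lin}
a^TM_ig=0\quad(i=1,\dots,q),\qquad h\in\NN
\end{equation}
are $q+n-m\le d$ homogeneous linear equations in $d+1$ unknowns, so they have a nonzero solution. This solution has $\xi\ne0$, since otherwise $\tau a^T(\sum_iM_i)a=0$ would force $\tau=0$. After a change of sign, one may assume $(CEa)^TCh\ge0$. After multiplying $(\xi,\tau)$ by the positive root $t$ of $t^2\|\xi\|^2-2t\tau-1=0$, one may also assume $\|\xi\|^2-1=2\tau$.

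Now let $w'=w+a\xi^T$ and $\Sigma'=w'w'^T+\Delta'$. Direct expansion yields
\[
\Sigma'-\Sigma=ga^T+ag^T,\qquad\Gamma(w',\Sigma')-\Gamma(w,\Sigma)=h(Ea)^T+(Ea)h^T .
\]
By \eqref{eq:lin}, $(w',\Sigma')\in\DD$, and $\langle P,\Gamma\rangle$ is unchanged whenever $P$ vanishes on $\NN$. For $P=C^TC$, it changes by $2(CEa)^TCh\ge0$. The induction hypothesis applies to $(w',\Sigma')$.
\end{proof}

\begin{thm}\label{thm:exact}
For all $j\ge0$ and $\nu\le N\le\infty$:
\begin{enumerate}
\item[(i)] for every $d$, one has $V_j\le\inf\FF_j$ and $\rho_N\le\gamma_N$;
\item[(ii)] under Assumption~\ref{as:d}, one has $V_j=\inf\FF_j$, $\TT V_j=\inf\Ric(\FF_j)$ and $\rho_N=\gamma_N$.
\end{enumerate}
\end{thm}
\begin{proof}
(i) By \eqref{eq:descent}, $\TT(\inf\FF)\le\inf\Ric(\FF)$ for every family $\FF$. The claim follows by induction from the monotonicity of $\TT$, and from Lemma~\ref{lem:DP} at $e=0$.

(ii) Every member of the families occurring in \eqref{eq:gamma} either equals $f_0$ or has a matrix vanishing on $\NN$. It suffices to prove $\TT(\inf\FF)\ge\inf\Ric(\FF)$ for any such family. Fix $e$ and $v$, and let $z=Ae+Bv$. Lemma~\ref{lem:rank} and the minimax theorem give
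\begin{equation}\label{eq:swap}
\begin{split}
\max_{w\in\WW}\inf_{f\in\FF}f(z+Ew)&\ge\max_{\DD}\inf_{(P,c)\in\mathrm{conv}\,\FF}\big\{\langle P,\Gamma\rangle+c\big\}\\
&=\inf_{(P,c)\in\mathrm{conv}\,\FF}\max_{\DD}\big\{\langle P,\Gamma\rangle+c\big\}.
\end{split}
\end{equation}
The point $(0,0)$ satisfies the $q$ scalar constraints of $\DD$ strictly. By Lagrange duality, for each $P$ there is $\beta^0\ge0$ with
\[
\max_\DD\langle P,\Gamma\rangle=|\beta^0|+\sup_{\Sigma\succeq ww^T}\big\{\langle P,\Gamma(w,\Sigma)\rangle-\langle M_{\beta^0},\Sigma\rangle\big\}.
\]
Finiteness of the supremum implies $M_{\beta^0}\succeq E^TPE$. Add $\delta>0$ to each entry of $\beta^0$. The resulting vector $\beta$ is admissible in \eqref{eq:ric}, and the supremum does not increase. Restricting it to $\Sigma=ww^T$ and using \eqref{eq:sq1}--\eqref{eq:sq2}, one gets
\[
\max_\DD\langle P,\Gamma\rangle+c\ \ge\ \langle\tilde P,zz^T\rangle+c+|\beta|-q\delta\ \ge\ f'(e)-q\delta
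\]
for some $f'\in\Ric(\FF)$. Since $\delta$ and $v$ are arbitrary, \eqref{eq:swap} proves the claim.
\end{proof}

An important consequence is that the minimax distance is the same for all $d\ge n-m+q$. Lower bounds may therefore be proved with as many axes as is convenient. This leads to the exact worst-case trade-off between time and accuracy.

\begin{thm}\label{thm:time}
For every finite $N\ge\nu$,
\begin{equation}\label{eq:trade}
\gamma_\infty\le\gamma_N\le\sqrt{\frac{N}{N-\nu+1}}\;\gamma_\infty .
\end{equation}
Under Assumption~\ref{as:d}, the same holds for $\rho_N$, and in particular $\rho_\nu\le\sqrt\nu\,\rho_\infty$. For each $\nu$, there is a system with $\gamma_\infty=1$ for which the upper bound is an equality for all $N$.
\end{thm}
\begin{proof}
Let $T=N-\nu+1$ and $d_0=n-m+q$. Take $d=Nd_0$ and split the axes into $N$ groups of $d_0$, numbered $0,\dots,N-1$. At each time $t\ge0$, restart the rule of Lemma~\ref{lem:DP}, with deadline $N$, in group $t\bmod N$. Scale it by $1/\sqrt N$, that is, apply it to $\sqrt N$ times the error and input of the group and divide its output by $\sqrt N$. Groups not yet started receive no disturbance. Each group contributes at most $1/N$ to $\langle M_i,ww^T\rangle$, so $w(k)\in\WW$.

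By Theorem~\ref{thm:exact}, the run started at time $t$ contributes at least $\gamma_N^2/N$ to $\|Ce(k)\|^2$ for $t+\nu\le k\le t+N$, whatever the inputs. For $k\ge N$, the $T$ starting times $t=k-N,\dots,k-\nu$ belong to distinct groups. Hence, $\|Ce(k)\|^2\ge T\gamma_N^2/N$ for all $k\ge N$ and every controller. The minimax distance over the window $[N,\infty)$ is $\rho_\infty=\gamma_\infty$, which proves \eqref{eq:trade}.

For sharpness, let each axis consist of $\nu$ shift registers of lengths $1,\dots,\nu$, so that the rows of $y=Ce$ are
\[
y_i(k)=v_i(k-i)+w_i(k-i),\qquad i=1,\dots,\nu,
\]
and let $\WW=\{\|w\|\le1\}$. The input $v=0$ gives $\sum_{k=\nu}^N\|y(k)\|^2\le N$, so $\rho_N^2\le N/T$. Conversely, divide $[0,N]$ into consecutive intervals $I_\nu,\dots,I_N$ of length $N/T$, and note that $I_k\subseteq[k-\nu,k]$. Let $\|w_i(t)\|^2$ be the length of $I_{t+i}\cap[t,t+1]$, or zero if $t+i\notin[\nu,N]$, and choose its direction so that $\langle v_i(t),w_i(t)\rangle\ge0$. Then $\|w(t)\|\le1$ and $\|y(k)\|^2\ge N/T$ for $\nu\le k\le N$. Thus $\rho_N^2=N/T$ for every $d$, and $\gamma_N^2=N/T$.
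\end{proof}

\subsection{Control Scheme under Constraints}\label{sec:mpc}
Let $A+BK$ be Schur, and define the usual tube \cite{chisci} by $\SSS(0)=\{0\}$ and $\SSS(k+1)=\SSS(k)\oplus(A+BK)^kE\WW$. Initial feasibility is required as in \cite{quartullo}.

\begin{assum}\label{as:feas}
For some $N_0\ge1$, there is a trajectory $z(k+1)=Az(k)+Bu_z(k)$ from $z(0)=x(0)$ to $z(N_0)=r(N_0)$, with $z(k)\in\XX(k)\ominus\SSS(k)$ and $u_z(k)\in\UU(k)\ominus K\SSS(k)$ for $0\le k<N_0$.
\end{assum}

Under this assumption, the minimum-time VH-MPC law of \cite[Corollaries 1 and 2]{quartullo} respects \eqref{eq:con} and ends at a time $k_1\le N_0$ with $e(k_1)\in\SSS(N_0)$. The plain tube law $u=u_z+K(x-z)$ does the same with $k_1=N_0$. Either can serve as the approach phase.

To design the terminal phase, suppose $\gamma_\infty>0$, fix $\eps\in(0,1]$ and set
\[
N_\eps=\nu+\Big\lfloor\frac{\nu-1}{2\eps}\Big\rfloor .
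\]
By \eqref{eq:trade}, $\gamma_{N_\eps}^2\le(1+2\eps)\gamma_\infty^2$. Hence, some $(P,c)\in\Ric^\nu(\FF_{N_\eps-\nu})$ has $c\le(1+\eps)^2\gamma_\infty^2$. Its derivation through \eqref{eq:ric} is a finite tree with root $(P,c)$. Each internal node $f$ carries a gain $F_f$, and its children are the members of the convex combination that produced it. The leaves equal $f_0$ and have depth between $\nu$ and $N_\eps$.

The gains in the tree may grow as $\eps\to0$. For this reason, the tree is run on a virtual error $\hat e$, and large input components are discarded. By the Brunovsk\'y form \cite{brunovsky}, one can choose $K_0$, an invertible $G$ and indices $\nu_i\le\nu$ with the following property. The columns $b_i$ of $BG$ satisfy $A_0^{\nu_i}b_i=0$, and the vectors $A_0^lb_i$, $0\le l<\nu_i$, are the columns of an invertible matrix $\Theta$. Let $s_0=\sum_{l<\nu}\max_{w\in\WW}\|A_0^lEw\|$. If $C$ has full column rank, set
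\begin{equation}\label{eq:etabar}
\bar\eta=\|\Theta^{-1}\|_2\big(2\gamma_\infty\|C^\dagger\|_2+s_0\big).
\end{equation}
Otherwise, let $\bar\eta$ be the largest value of $\|\hat\eta\|$ in Algorithm~\ref{alg} over all paths of the tree and all disturbances. This value is finite because the tree is finite.

\begin{algorithm}[h]
\caption{VH-MPC with Minimax Terminal Phase}\label{alg}
\begin{algorithmic}[1]
\State Run the approach phase until it ends at time $k_1$
\State $k\gets k_1$,\quad $\hat e\gets0$,\quad $f\gets$ root of the tree
\While{$f$ is not a leaf}
\State $\hat\eta\gets G^{-1}(F_f-K_0)\hat e$
\State $\eta\gets\hat\eta$, with every row of norm larger than $\bar\eta$ replaced by zero
\State Apply $u(k)=u_r(k)+K_0e(k)+G\eta$ and measure $x(k+1)$
\State $\hat e\gets(A+BF_f)\hat e+x(k+1)-Ax(k)-Bu(k)$
\State $f\gets$ a child of $f$ with the smallest value at $\hat e$;\quad $k\gets k+1$
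\EndWhile
\State \Return the completion time $N_{ct}=k$
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:mpc}
Let $\gamma_\infty>0$ and $\eps\in(0,1]$.
\begin{enumerate}
\item[(i)] There is a constant $\kappa$, independent of $x(0)$, of $r$ and of the constraint sets, with the following property. Suppose that Assumption~\ref{as:feas} holds and that $\XX(k)$ and $\UU(k)$ contain the balls of radius $\kappa$ around $r(k)$ and $u_r(k)$, for all $k$. Then, for every disturbance sequence, Algorithm~\ref{alg} satisfies \eqref{eq:con} and ends with
\[
N_{ct}\le N_0+N_\eps,\qquad\|Ce(N_{ct})\|\le(1+\eps)\gamma_\infty .
\]
Replacing $E$ by $\delta E$, $\delta>0$, replaces $\kappa$ by $\delta\kappa$. If $C$ has full column rank, $\kappa$ does not depend on $\eps$.
\item[(ii)] Under Assumption~\ref{as:d}, for every causal controller there is a disturbance sequence such that $\|Ce(k)\|\ge\gamma_\infty$ for all $k\ge\nu$.
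\end{enumerate}
\end{thm}
\begin{proof}
(i) Count time $j$ from $k_1$. By \eqref{eq:descent}, the value $f(\hat e)$ does not increase along the loop, and it starts at $c$. Hence, the loop ends at some $j^*\in[\nu,N_\eps]$ with $\|C\hat e(j^*)\|\le(1+\eps)\gamma_\infty$.

The two errors evolve as $\hat e^+=A_0\hat e+BG\hat\eta+Ew$ and $e^+=A_0e+BG\eta+Ew$. Therefore,
\begin{equation}\label{eq:brun}
\hat e(j)=\Theta\hat Y(j)+s(j),\qquad e(j)=A_0^je(0)+\Theta Y(j)+s(j).
\end{equation}
Here, $s(j)$ is the common disturbance response, with $\|s(j)\|\le s_0$. The matrices $\hat Y(j)$ and $Y(j)$ have rows $\hat\eta_i(j-1-l)$ and $\eta_i(j-1-l)$, $0\le l<\nu_i$, taken as zero at negative times.

If $C$ has full column rank, then $\|\hat e(j^*)\|\le2\gamma_\infty\|C^\dagger\|_2$, and \eqref{eq:etabar}--\eqref{eq:brun} give $\|\hat Y(j^*)\|\le\bar\eta$. So none of the rows of $\hat Y(j^*)$ was discarded. For other $C$, no row is ever discarded. In both cases $Y(j^*)=\hat Y(j^*)$, and $A_0^{j^*}=0$ implies $e(j^*)=\hat e(j^*)$.

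It remains to check the constraints. Let $s_K<\infty$ be the supremum of the norm over $\bigcup_k\SSS(k)$. All rows of $Y(j)$ have norm at most $\bar\eta$, so
\[
\|e(j)\|\le\kappa_x=s_K\max_{0\le l<\nu}\|A_0^l\|_2+\sqrt n\,\|\Theta\|_2\,\bar\eta+s_0 ,
\]
and $\|v(j)\|\le\kappa_u=\|K_0\|_2\kappa_x+\sqrt m\,\|G\|_2\,\bar\eta$. Take $\kappa=\max\{\kappa_x,\kappa_u\}$. When $E$ is multiplied by $\delta$, multiplying all $\beta$ and $c$ by $\delta^2$ leaves the gains unchanged, so $\kappa$ scales as stated. Finally, \eqref{eq:etabar} does not involve $\eps$.

(ii) Apply Lemma~\ref{lem:DP} with $N=\infty$, and Theorem~\ref{thm:exact}(ii).
\end{proof}

\begin{rem}
For a rendezvous satisfying both assumptions and the margin condition, $\gamma_\infty$ is thus exactly the infimum of the final distances that admissible controllers can guarantee in maneuvers of at least $\nu$ steps. It is known a priori and does not depend on the tube gain $K$. Item (i) also holds without Assumption~\ref{as:d}, but optimality is not claimed in that case.
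\end{rem}

\begin{rem}
By Carath\'eodory's theorem, no node needs more than $n(n+1)/2+2$ children. This bounds the number of quadratic forms evaluated at each step online. The offline search for the tree is finite-dimensional but nonconvex, and its size may grow exponentially with $N_\eps$. In the two cases treated next, $\gamma_\infty$ can be found without this search.
\end{rem}

\subsection{Outputs of Uniform Relative Degree}
Suppose that $CA^jB=0$ for $0\le j<\mu-1$ and that $CA^{\mu-1}B$ has full row rank. This holds, for some $\mu$, for every scalar output per axis, such as position. Controllability implies $\mu\le\nu$. Let $H_j=CA^jE$ for $0\le j<\mu$, and
\[
H=\begin{bmatrix}H_0&&\\ \vdots&\ddots&\\ H_{\mu-1}&\cdots&H_0\end{bmatrix}.
\]

\begin{thm}\label{thm:toeplitz}
For an output of uniform relative degree $\mu$,
\begin{equation}\label{eq:sdp}
\gamma_\infty^2=\min\{|\beta|:\ \beta\ge0,\ H^TH\preceq I_\mu\otimes M_\beta\}.
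\end{equation}
In particular, if $\WW=\{\|w\|\le1\}$ and $d\ge n-m+1$, then $\rho_\infty=\|H\|_2$.
\end{thm}
\begin{proof}
By Theorem~\ref{thm:exact}, it suffices to compute $\rho_\infty$ for large $d$. For $y=Ce$ and $1\le l\le\mu$,
\begin{equation}\label{eq:y}
y(t+l)=CA^le(t)+CA^{l-1}Bv(t)+\sum_{j=0}^{l-1}H_{l-1-j}w(t+j).
\end{equation}

\emph{Upper bound.} Let $\beta$ be feasible in \eqref{eq:sdp}. Up to an arbitrarily small increase, its entries are positive. Denote by $T_l$ the lower triangular block Toeplitz matrix built from $H_jM_\beta^{-1/2}$, $j<l$, so that $\|T_\mu\|_2\le1$. Parrott's theorem \cite{parrott} states that one corner of a $2\times2$ block matrix can be chosen so as to make it a contraction, provided that the block row and block column not containing that corner are contractions. For the lower left corner of $T_{l+1}$, both are $T_l$ padded with zeros. Hence, matrices $H_\mu,H_{\mu+1},\dots$ can be chosen successively so that $\|T_l\|_2\le1$ for all $l$. Select $v(t)$ so that
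\[
CA^\mu e(t)+CA^{\mu-1}Bv(t)=\sum_{i=0}^{t-1}H_{t+\mu-1-i}\,w(i).
\]
By \eqref{eq:y}, $y(k)=\sum_{i<k}H_{k-1-i}w(i)$ for $k\ge\mu$. Therefore,
\[
\sum_{k=\nu}^N\|y(k)\|^2\le\sum_{i<N}\langle M_\beta,w(i)w(i)^T\rangle\le N|\beta|,
\]
and letting $N\to\infty$ gives $\rho_\infty^2\le|\beta|$.

\emph{Lower bound.} By semidefinite duality, the right-hand side of \eqref{eq:sdp} is the maximum of $\langle H^TH,Z\rangle$ over all $Z\succeq0$ with $\langle I_\mu\otimes M_i,Z\rangle\le1$, $i=1,\dots,q$. Write a maximizer as $Z=\Omega\Omega^T$, where $\Omega$ is square with block rows $\Omega_0,\dots,\Omega_{\mu-1}$. At time $t$, once $v(t)$ is known, choose $U_t\in\RR^{d\times\mu p}$ with orthonormal columns such that
\[
e(t)U_t=0,\qquad v(t)U_t=0,\qquad U_{t-j}^TU_t=0\quad(0<j<\mu),
\]
where $U_t=0$ for $t<0$. This is possible for large $d$. Apply $w(t)=\sum_{j<\mu}\Omega_jU_{t-j}^T$. Then $w(t)w(t)^T\preceq\sum_j\Omega_j\Omega_j^T$, so $w(t)\in\WW$. Moreover, $w(t+j)U_t=\Omega_j$ for $0\le j<\mu$. By \eqref{eq:y}, $y(t+l)U_t$ is the $l$-th block row of $H\Omega$. For every $k\ge\mu$, it follows that
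\[
\|y(k)\|^2\ge\sum_{l=1}^\mu\|y(k)U_{k-l}\|^2=\|H\Omega\|^2=\langle H^TH,Z\rangle .\qedhere
\]
\end{proof}

\begin{rem}\label{rem:l1}
Take a scalar output and disturbance per axis, with $\WW=\{\|w\|\le1\}$. By \eqref{eq:y}, the best fixed-time guarantee is $\rho_\nu=\sum_{j<\mu}|H_j|$. By the Carath\'eodory--Fej\'er theorem, $\|H\|_2$ is the least $H_\infty$ norm of a transfer function whose impulse response begins with $H_0,\dots,H_{\mu-1}$. Under Assumption~\ref{as:d}, freeing the final time therefore turns an $\ell_1$ problem into an $H_\infty$ problem, although the disturbance is bounded in amplitude in both.
\end{rem}

\subsection{Second-Order Axes}
When $n-m=1$, the infinite-horizon problem reduces to a single step, for any $C$. In this case $\nu=2$ and $\NN=\ker L$ for a row vector $L$. Let $\bar g=\max_{w\in\WW}\|LEw\|$. For $\|Le\|\le\bar g$, and with $e^+=Ae+Bv+Ew$, define
\[
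\phi(e)=\inf_v\max\big\{\|Ce^+\|^2:\ w\in\WW,\ \|Le^+\|\ge\|Le\|\big\}.
\]
The maximization set is nonempty because $\WW=-\WW$.

\begin{cor}\label{cor:two}
If $n-m=1$ and $d\ge q+1$, then $\rho_\infty^2=\max\{\phi(e):\|Le\|\le\bar g\}$.
\end{cor}
\begin{proof}
Every $P'$ in \eqref{eq:ric} is a nonnegative multiple of $L^TL$. By Theorem~\ref{thm:exact}, $\TT V_j(e)=\psi_j(\|Le\|)$ with $\psi_j$ nondecreasing and upper semicontinuous. Passing to the limit, the same holds for $j=\infty$. One has $LB\ne0$, since otherwise $\mathrm{Im}\,B$ would be $A$-invariant. Thus $L(Ae+Bv)$ can be assigned freely, the least worst-case value of $\|Le^+\|$ is $\bar g$, and $\rho_\infty^2=\TT^2V_\infty=\psi_\infty(\bar g)$.

Let $g=\|Le\|\le\bar g$. From \eqref{eq:DP}, $\psi_0(g)\ge\phi(e)$ and $\psi_{j+1}(g)\ge\min\{\phi(e),\psi_j(g)\}$. Hence, $\rho_\infty^2\ge\psi_\infty(g)\ge\phi(e)$.

Conversely, let $g$ be the least nonnegative number with $\psi_\infty(g)\ge\rho_\infty^2$, and take $e$ with $\|Le\|=g$. For each $v$, some $w\in\WW$ gives $V_\infty(e^+)\ge\rho_\infty^2$. By Lemma~\ref{lem:DP}, this means $\|Ce^+\|\ge\rho_\infty$ and $\|Le^+\|\ge g$. Thus $\phi(e)\ge\rho_\infty^2$.
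\end{proof}

\section{Case Studies}\label{sec:cases}
In the first example, a free final time brings only a small benefit. In the second, the benefit is substantial, and Assumption~\ref{as:d} turns out to be necessary.

\subsection{Double Integrator}
Take on each of $d\ge2$ axes the matrices used in \cite{quartullo},
\[
A=\begin{bmatrix}1&1\\0&1\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},
\]
now with $C=E=I$ and $\WW=\{\|w\|\le1\}$. Then $L=[1\ \ 1]$ and $\bar g=\sqrt2$. The rows of $e^+$ are $\zeta+w_1$ and $b+w_2$, where $\zeta=Le$ and $b$ is freely chosen. With $g=\|\zeta\|$, one has $\psi_0(g)=(1+g)^2$. So the fixed-time optimum is $\rho_2=1+\sqrt2\approx2.414$. The free-time optimum is
\[
\rho_\infty=1+g_*=\frac{7+2\sqrt6}{5}\approx2.380,
\]
where $g_*$ is the positive solution of $2\sqrt{2-g^2}=2-g$.

To verify this, use Corollary~\ref{cor:two}. The choice $b=0$ gives $\phi\le(1+g)^2$. For $b=-\zeta$, the condition $\|w_1+w_2\|\ge g$ implies $\|w_1-w_2\|^2\le2-g^2$, whence
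\[
\phi\le\chi(g)=1+2g^2+2g\sqrt{2-g^2}.
\]
The function $\chi$ decreases on $[g_*,\sqrt2]$ and $\chi(g_*)=(1+g_*)^2$, so $\rho_\infty\le1+g_*$.

For the reverse inequality, let $g=g_*$ and take $w_1,w_2$ parallel to $\zeta$. A component of $b$ orthogonal to $\zeta$ can only increase $\|e^+\|$ and $\|Le^+\|$. Hence, it suffices to work with scalars $\zeta=g$ and $b=-t$.
\begin{itemize}
\item If $t\le1$, take $w_1=1$, $w_2=0$. Then $Le^+\ge g$ and $\|e^+\|\ge1+g$.
\item If $1\le t\le g$, take $w_1+w_2=t$ and $w_1-w_2=\sqrt{2-t^2}$. Then $Le^+=g$, and $\|e^+\|^2=(g+w_1)^2+w_1^2$ decreases in $t$ to $\chi(g)$.
\item If $t\ge g$, take $w_1+w_2=-g$ and $w_1-w_2=\sqrt{2-g^2}$. Then $|Le^+|=t$, and $\|e^+\|^2$ increases in $t$ from $\chi(g)$.
\end{itemize}
Thus $\phi\ge(1+g_*)^2$. For this plant, no variable-horizon scheme can improve on the best fixed-time guarantee by as much as $1.5\%$.

\subsection{Pursuit with Actuation Delay}
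Consider the relative position of a velocity-controlled pursuer with delay,
\begin{equation}\label{eq:delay}
y(k+1)=y(k)+v(k-\mu+1)+w(k),\qquad\|w(k)\|\le1,
\end{equation}
with $y(k)\in\RR^{1\times d}$. Here $n=\nu=\mu$, $m=q=1$ and $H_0=\dots=H_{\mu-1}=1$. By Remark~\ref{rem:l1}, the fixed-time optimum is $\mu$.

Let $\alpha=\pi/(4\mu+2)$ and $\sigma=1/(2\sin\alpha)$. For $0\le j<\mu$, let $\omega_j>0$ be proportional to $\cos((2j+1)\alpha)$, with $\sum_j\omega_j^2=1$. Summing the cosines gives
\begin{equation}\label{eq:omega}
\omega_0+\dots+\omega_{\mu-1-j}=\sigma\omega_j,\qquad0\le j<\mu .
\end{equation}
So the symmetric nonnegative matrix obtained by reversing the rows of $H$ has a positive eigenvector with eigenvalue $\sigma$. It follows that $\gamma_\infty=\|H\|_2=\sigma$. This value is the golden ratio for $\mu=2$, about $2.247$ for $\mu=3$, and asymptotic to $2\mu/\pi$.

\begin{thm}\label{thm:sharp}
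For system \eqref{eq:delay}, one has $\rho_\infty=\sigma$ if $d\ge\mu$, and $\rho_\infty<\sigma$ if $d<\mu$.
\end{thm}
\begin{proof}
In view of Theorem~\ref{thm:exact}, it remains to show that $\rho_\infty=\sigma$ implies $d\ge\mu$. The plan is to extract $\mu$ orthonormal vectors from the behavior of a worst-case disturbance.

By the Enestr\"om--Kakeya theorem, a polynomial whose coefficients are positive and strictly decreasing with the degree has no zero in the closed unit disk. Hence, the reciprocals of $\sum_j\omega_j\lambda^j$ and $\sum_j\omega_j^2\lambda^j$ have absolutely summable Taylor coefficients. Let $c_0$ be the absolute sum for the first one. Define $\xi$ and $\tilde w$ by
\[
w(k)=\sum_{j}\omega_j\xi(k-j),\qquad\tilde w(k)=\sum_j\omega_j\xi(k+j),
\]
with $\xi(k)=0$ for $k<0$. Then $\|\xi(k)\|\le c_0$, and $\xi(k)$ is determined by $w(0),\dots,w(k)$.

\emph{Step 1: a family of controllers.} Give the sequences bounded by $c_0$ the product topology. Let $\vartheta$ be a continuous function on them, with values in the unit ball of $\RR^{1\times d}$, and put $\theta(k)=\vartheta(\xi(k-1),\xi(k-2),\dots)$. Define $\delta$ by $\sum_j\omega_j\delta(k-j)=\theta(k)$ for $k\ge0$, with $\delta(k)=0$ for $k<0$. Then $\|\delta(k)\|\le c_0$.

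Fix $N$ and let $\eps=N^{-1/2}$. By \eqref{eq:omega}, the difference $\sum_{j<\mu}w(k+j)-\sigma\tilde w(k)$ involves only values of $\xi$ before time $k$. By \eqref{eq:y}, a causal controller can therefore enforce
\[
y(k+\mu)=\sigma\big(\tilde w(k)+\eps\delta(k)\big),\qquad k\ge0 .
\]
Since $\rho_\infty=\sigma$, Lemma~\ref{lem:DP} provides a disturbance with $\|\tilde w(k)+\eps\delta(k)\|\ge1$ for all $k\ge0$. Shifting indices in sums over $0\le k<N$ gives
\begin{align*}
\sum\|\tilde w(k)\|^2&=\sum\|w(k)\|^2+O(1)\le N+O(1),\\
\sum\langle\delta(k),\tilde w(k)\rangle&=\sum\langle\theta(k),\xi(k)\rangle+O(1),
\end{align*}
with constants depending only on $\mu$. Expanding $\sum\|\tilde w(k)+\eps\delta(k)\|^2\ge N$ yields
\begin{equation}\label{eq:unpred}
\frac1N\sum_{k=0}^{N-1}\langle\theta(k),\xi(k)\rangle\ge-c_1\eps,
\end{equation}
with $c_1$ independent of $\vartheta$ and $N$. The sequence $\xi$ lies in the compact set $\Xi_N$ of sequences that are bounded by $c_0$, vanish at negative times, and satisfy $\|w(k)\|\le1$ and $\|\tilde w(k)\|\ge1-c_0\eps$ for $k\ge0$.

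\emph{Step 2: a stationary limit.} Apply the minimax theorem to the probability measures on $\Xi_N$ and the convex set of functions $\vartheta$. It gives one measure under which \eqref{eq:unpred} holds in expectation for every $\vartheta$. Average the shifts of this measure by $0,\dots,N-1$ steps, and take a weak limit point as $N\to\infty$. The limit is the law of a bounded stationary process $\xi(k)$, $k\in\mathbb Z$, with $\|w(k)\|\le1\le\|\tilde w(k)\|$ almost surely. Stationarity gives $\mathbb E\|w(k)\|^2=\mathbb E\|\tilde w(k)\|^2$, and so
\begin{equation}\label{eq:unit}
\Big\|\sum_j\omega_j\xi(k+j)\Big\|^2=1\quad\text{almost surely, for all }k .
\end{equation}
Moreover, $\mathbb E\langle\theta(0),\xi(0)\rangle\ge0$ for every $\vartheta$, and hence also for $-\vartheta$. If $\mathcal G_k$ is the $\sigma$-field generated by $\xi(i)$, $i\le k$, this means $\mathbb E[\xi(k)\mid\mathcal G_{k-1}]=0$.

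\emph{Step 3: orthonormality.} For $k\ge0$, let $a_k=\mathbb E[\|\xi(k)\|^2\mid\mathcal G_0]-1$. Conditioning \eqref{eq:unit} on $\mathcal G_0$ removes the cross terms and gives $\sum_j\omega_j^2a_{k+j}=0$ for all $k\ge0$. The $a_k$ are bounded. Summing these identities against the Taylor coefficients of $1/\sum_j\omega_j^2\lambda^j$ gives $a_0=0$. By stationarity, $\|\xi(k)\|=1$ almost surely for all $k$.

Now let $1\le l<\mu$, and suppose that $\xi(i)$ and $\xi(j)$ are almost surely orthogonal whenever $0<j-i<l$. Condition \eqref{eq:unit}, with $k=0$, on $\mathcal G_l$. Only one cross term survives, and one gets
\[
1+2\omega_0\omega_l\langle\xi(0),\xi(l)\rangle=1 .
\]
By stationarity, orthogonality holds at distance $l$ too. Thus $\xi(0),\dots,\xi(\mu-1)$ are almost surely orthonormal, and $d\ge\mu$.
\end{proof}

\section{Conclusions}\label{sec:concl}
For isotropic linear systems with $d\ge n-m+q$, the best interception accuracy achievable with a free final time has been characterized exactly, together with a sharp bound on the price of a deadline. Given initial feasibility and a sufficient constraint margin, a variable-horizon scheme approaches this limit with a priori bounds on both distance and completion time. Below the threshold on $d$, a controller can do strictly better than the Riccati recursion predicts, and the exact value remains open. So do the cases of anisotropic disturbance sets and of references that run close to the constraints.

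\end{document}
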